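# Secure Observers for a Known Plant Under Sensor and Actuator Attacks: Complexity and Hard Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a linear plant can be recovered despite attacks on $r$ actuators and $s$ sensors exactly when the plant is $(2r,2s)$-sparse strongly observable. This paper asks whether it can then be recovered efficiently. The plant is rational and known in advance, the design effort is unlimited, and the cost of an observer is its size as a Boolean circuit. We first show that all such plants have polynomial-size observers if and only if any two disjoint NP/poly languages can be separated by polynomial-size circuits. The hard plants are explicit first-order systems with direct feedthrough, and they become easy once either of the two attacked sets is revealed. We then prove two equivalences up to quasi-polynomial overhead. Raising the factor $2$ in the observability condition to $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the instance size and $\varepsilon\in(0,1)$ is fixed, does not make the problem easier. With sensor attacks alone, the problem is equivalent to inverting injective circuits. In particular, sparse strong observability does not guarantee a polynomial-size observer unless products of two primes can be factored by polynomial-size circuits.

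## 1 Introduction

An adversary with access to a control network may corrupt commands as well as measurements. Secure state estimation is the task of recovering the state when a bounded number of these signals are arbitrary. Fawzi et al. [10] determined when this is possible under sensor attacks, and Pasqualetti et al. [16] studied the detection and identification of attacks. Showkatbakhsh et al. [18] settled the estimation question for simultaneous sensor and actuator attacks by means of sparse strong observability. They also posed the problem of designing an observer for a plant with this property. Their solution extends the satisfiability modulo theory approach of Shoukry et al. [17]. It is fast in simulations, but it comes with no polynomial bound. We determine how far any observer can improve on it.

One line of work proves hardness when the plant, or the code, is part of the input. Mao et al. [15] showed that state reconstruction under sensor attacks is NP-hard, without requiring a unique solution. They also gave a polynomial-time algorithm for sparse observable plants whose eigenvalues have geometric multiplicity one. Bhattiprolu et al. [3] proved that the sparsest vector of a real subspace is hard to approximate. Recently, Kudria and Luo [14] showed that decoding linear codes over a fixed finite field is NP-hard under randomized reductions at every constant fraction of the unique decoding radius. Hardness of this kind does not exclude a fast observer for each plant, because the difficult computation might be done once, during design.

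A second line of work allows unlimited preprocessing of the code. It starts with Bruck and Naor [4] and includes strong inapproximability results [11,13]. These results do not place the received word within the unique decoding radius, so they do not cover the plants of [18].

The design problem of [18] has both features. The plant is fixed, and every admissible measurement must determine the state. We know of no earlier characterization of its complexity, even for sensor attacks alone. Our contributions are the following.

- We show that observer size is polynomially equivalent to the cost of opening binding circuits (Theorem 1). This is the nonuniform version of separating disjoint NP sets [9,12]. The hard plants use feedthrough, have entries in $\{0,\pm1\}$, and amplify measurement noise by at most $4$.
- We convert any Boolean circuit into an integer matrix whose sparse kernel vectors are all generated by collisions of the circuit (Proposition 1). It follows that almost polynomial excess redundancy does not help, and that sensor attacks alone correspond to inverting injective circuits. Both statements hold up to quasi-polynomial overhead (Theorem 2 and Corollary 1).
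- With the same overhead, we show that actuator attacks on decoupled stable lags with distinct poles are at least as hard as inverting injective circuits. For these plants, sensor attacks are easy by [15].

The resulting lower bounds are conditional. By Theorem 1, an unconditional superpolynomial bound would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

Section 2 states the problem. Section 3 proves the polynomial equivalence, and Section 4 treats redundant plants. Section 5 gives two examples, and Section 6 concludes. All lemmas are proved in the Appendix.

## 2 Problem Definition

### 2.1 Notation

We write $\|v\|_0$ for the number of nonzero entries of $v$. Logarithms are in base two. A function of $N$ is *quasi-polynomial* if it is at most $2^{(\log N)^{O(1)}}$.

Each gate of a *circuit* is either an input or a Boolean function of at most two earlier gates. The outputs are distinct gates, and the size is the number of gates, inputs included. Rational numbers are written in lowest terms in a fixed binary format.

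### 2.2 System and attack model

We use the model of [18]. After the effect of the known control input is subtracted, the plant is

$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t)+a(t),\tag{1}$$

with $x(t)\in\mathbb R^n$, $w(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. In an *$(r,s)$-attack*, $w$ is supported on a fixed set of at most $r$ inputs and $a$ on a fixed set of at most $s$ outputs. The sets are unknown and the signals are arbitrary.

**Definition 1 (Sparse strong observability [18]).** The plant is $(r,s)$-sparse strongly observable if the following holds when $a=0$. Every trajectory that is driven by at most $r$ inputs, and has at least $p-s$ identically zero outputs, starts at $x(0)=0$.

It is standard, and used in [18], that $n$ zero samples of those outputs already force $x(0)=0$. The main theorem of [18] states that the state can be recovered under every $(r,s)$-attack if and only if the plant is $(2r,2s)$-sparse strongly observable. That paper takes $[B^T\ D^T]^T$ to have full column rank, and our examples respect this convention.

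An *instance* consists of bounds $r,s$, a precision $\ell$, and a rational plant that is $(2r,2s)$-sparse strongly observable. Its size is $r+s+\ell$ plus the bit length of the matrices.

**Definition 2 (Secure observer).** A secure observer for an instance is a circuit that reads $y(0),\dots,y(T-1)$, given as rationals of at most $\ell$ bits each. It must return $x(0)$ whenever these samples result from an $(r,s)$-attack. The window $T$ is chosen by the designer.

The circuit may depend on the instance in any way. Since algorithms can be simulated by circuits with polynomial overhead, this covers any digital observer together with its precomputed tables or learned certificates.

**Problem 1 (Cost of secure observers).** Let $\operatorname{Obs}(N)$ be the least number such that every instance of size at most $N$ has a secure observer of at most that size. How fast does $\operatorname{Obs}$ grow?

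**Problem 2 (Value of redundancy).** Does the cost decrease if the plant is $(Kr,Ks)$-sparse strongly observable with $K$ much larger than $2$, or if only one type of attack is present?

## 3 Conditions for Efficient Secure Observers

This section answers Problem 1 in terms of a quantity that does not involve linear systems.

**Definition 3 (Binding circuit).** Consider a circuit that maps an input $\xi$ to a string $f(\xi)$ and a bit $\beta(\xi)$. It is *binding* if $f(\xi)=f(\xi')$ implies $\beta(\xi)=\beta(\xi')$. An *opener* is a circuit that maps $f(\xi)$ to $\beta(\xi)$ for all $\xi$. If $f$ is injective, an *inverter* is a circuit that maps $f(\xi)$ to $\xi$.

Let $\operatorname{Open}(N)$ be the worst-case size of a smallest opener, over binding circuits of size at most $N$. Define $\operatorname{Inv}(N)$ in the same way for injective circuits. Opening one input bit at a time shows that a polynomial bound on $\operatorname{Open}$ gives one on $\operatorname{Inv}$. We are not aware of a converse.

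**Lemma 1.** $\operatorname{Open}$ is polynomially bounded if and only if any two disjoint languages in NP/poly are separated by a language in P/poly.

Our first-order examples all have the following form.

**Lemma 2.** Let $H$ be an integer matrix with $m$ columns, $c$ an integer column and $\varphi$ an integer row. Let $R\ge2\rho$ be positive integers, and suppose that

$$\|v\|_0\le R\ \text{ and }\ Hv+cx=0\quad\Longrightarrow\quad x=0.\tag{2}$$

Consider the plant $x(t+1)=\varphi w(t)$ whose outputs are $R+1$ copies of $Hw+cx$ and the $m$ *monitors* $w_1,\dots,w_m$. Then:

1. The plant is $(R,R)$-sparse strongly observable, and $D$ has full column rank.
2. Under a $(\rho,\rho)$-attack, $x(0)$ can be computed in polynomial time if either the attacked inputs or the attacked outputs are given.
3. If $\|e\|_0\le\rho$, there is a $(\rho,\rho)$-attack from $x(0)=\varphi e$ under which, at all times, the monitors read zero and every copy reads $(H+c\varphi)e$.

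**Theorem 1.** For $N\ge2$,

$$\operatorname{Obs}(N)\le N^{O(1)}\operatorname{Open}(N^{O(1)}),\qquad \operatorname{Open}(N)\le\operatorname{Obs}(N^{O(1)})+N.\tag{3}$$

Hence all instances have polynomial-size secure observers if and only if any two disjoint NP/poly languages have a separator in P/poly.

Moreover, from a binding circuit of size $N$ one can construct, in polynomial time, a first-order plant with feedthrough. It has entries in $\{0,\pm1\}$, at most $8N$ inputs and $O(N^2)$ outputs. For $r=s=N$ it has these properties:

- **(a)** It is $(2r,2s)$-sparse strongly observable. If each reading also carries an error of modulus at most $\epsilon$, exhaustive search recovers $x(0)$ within $4\epsilon$ from one sample.
- **(b)** Given either attacked set, $x(0)$ can be computed in polynomial time from noiseless data.
- **(c)** A secure observer of size $Q$, with enough precision to read the values $0$ and $1$, yields an opener of size at most $Q+N$.

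**Remark 1.** By (b), these plants are easy under sensor attacks alone and under actuator attacks alone. By (a), the difficulty of the combined attack is not caused by poor conditioning.

**Remark 2.** If $f$ has collisions, the proof produces different attacks with identical measurements. With feedthrough, therefore, the state can be unique when the attack is not, contrary to a remark in [18, Section 3]. This is why binding circuits appear here in place of injective ones.

**Proof of Theorem 1.** We begin with the first inequality. Fix an instance and take $T=n$. Consider a circuit whose input is a batch $Y$ of $n$ samples, a set $\Gamma_u$ of inputs and a set $\Gamma_y$ of outputs. It checks that $Y$ is well formed, that $|\Gamma_u|\le r$ and that $|\Gamma_y|\ge p-s$. It then runs the consistency test of [18]: by Gaussian elimination, it looks for an initial state $\hat x$ and an input supported on $\Gamma_u$ that reproduce $Y$ on $\Gamma_y$. On success it returns $f=(1,Y)$ and $\hat x$. Otherwise all its outputs are zero. This circuit has polynomial size.

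Two successful explanations of the same $Y$ differ by a trajectory that is driven by at most $2r$ inputs and has $n$ zero samples on at least $p-2s$ outputs. They thus have the same $\hat x$, so $f$ together with any one bit of $\hat x$ is binding. If $Y$ results from an attack, the true sets pass the test, and the same comparison gives $\hat x=x(0)$. The openers of all the bits, applied to $(1,Y)$, form a secure observer.

We now construct the plant. A *configuration* $\tau$ of a gate $g$ assigns bits to $g$ and to the gates feeding it, in agreement with the function of $g$. There are at most four. For each side $b\in\{0,1\}$, each gate $g$ and each configuration $\tau$, introduce an actuator $(b,g,\tau)$. For the gate computing $\beta$, keep on side $b$ only the configurations in which that gate has value $b$. Put

$$\sigma_{b,g}(v)=\sum_\tau v_{b,g,\tau},\qquad \nu_{b,g,h}(v)=\sum_\tau\tau(h)\,v_{b,g,\tau}.$$

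The entries of $Hv+cx$ are

$$\sigma_{1,g}(v)-x,\quad \sigma_{0,g}(v)+x\qquad\text{for each gate }g,\tag{4}$$

$$\nu_{b,g,h}(v)-\nu_{b,h,h}(v)\qquad\text{for each }b\text{ and each }h\text{ feeding }g,\tag{5}$$

$$\nu_{0,h,h}(v)+\nu_{1,h,h}(v)\qquad\text{for each output gate }h\text{ of }f.\tag{6}$$

We claim that, for every $\delta\ge0$,

$$\|v\|_0\le2N\ \text{ and }\ \|Hv+cx\|_\infty\le\delta\quad\Longrightarrow\quad|x|\le2\delta.\tag{7}$$

Suppose $|x|>2\delta$. By (4), each of the $2N$ sums $\sigma_{b,g}(v)$ has modulus greater than $\delta$. Each group $(b,g)$ therefore contains exactly one nonzero entry. That entry has modulus greater than $\delta$ and selects a configuration.

If two selected configurations disagreed in (5), that expression would have a single nonzero term and its modulus would exceed $\delta$. So side $b$ describes the computation on some input $\xi_b$ with $\beta(\xi_b)=b$. The same argument applied to (6) gives $f(\xi_0)=f(\xi_1)$. This contradicts the binding property and proves (7).

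Apply Lemma 2 with $\rho=N$, $R=2N$ and $\varphi=\sigma_{1,g}$ for any fixed $g$. Its hypothesis is (7) with $\delta=0$. This gives (b) and the observability claim in (a). With noise, search for any explanation that matches $y(0)$ within $\epsilon$. Some copy of $Hw+cx$ is attacked in neither this explanation nor the true one. Then (7), with $\delta=2\epsilon$, bounds the state error by $4\epsilon$.

For (c), let $e(\xi)$ be the indicator of the $N$ configurations of the computation on $\xi$, placed on side $\beta(\xi)$. Then $\varphi e(\xi)=\beta(\xi)$. Under the attack of Lemma 2(3), the two expressions in (4) read $0$ and $1$, whatever the value of $\beta(\xi)$. The expressions (5) read zero, and (6) read the bits of $f(\xi)$. Every input of the observer is thus a constant or is determined by one bit of $f(\xi)$, and its output is $\beta(\xi)$. This proves (c) and the second inequality in (3). The equivalence follows from Lemma 1. ∎

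## 4 Design of Hard Plants with Large Redundancy

The proof of (7) counts exactly $2N$ nonzero entries and leaves no slack. It also tolerates sparse kernel vectors of $H$ that do not affect the state, which is not possible when only sensors are attacked. Problem 2 needs a different construction. It rests on the following statement.

**Proposition 1.** Consider a circuit of size $N\ge2$ with output $f$, and an integer $K\ge2$. There are positive integers $\rho$ and $M$ with

$$K\rho\le M\le2^{O(\log^4N\,(\log K+\log^4N))},\tag{8}$$

an integer matrix $H$ with $M$ columns, and vectors $e(\xi)\in\{0,1\}^M$ with $\rho$ ones each, such that:

1. Each entry of $He(\xi)$ is identically zero or is a fixed, possibly empty, product of bits of $f(\xi)$.
2. For each gate $g$ there is an integer row $\varphi_g$ such that $\varphi_ge(\xi)$ is the value of $g$ on input $\xi$.
3. Every real $v\in\ker H$ with $\|v\|_0\le K\rho$ is a linear combination of differences $e(\xi)-e(\xi')$ with $f(\xi)=f(\xi')$.

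The matrix and the rows $\varphi_g$ have bit length $M^{O(1)}$.

### 4.1 Overall construction

We first encode computations as sparse Boolean points of a subspace $U$ in which small sets of coordinates support only low-dimensional subspaces. We then pass to a high symmetric tensor power and show that its sparse elements are combinations of few computations.

The use of subspace supports to bound the weight of tensors comes from Austrin and Khot [2] and Bhattiprolu et al. [3]. The latter also use random matrices with small entries for this purpose. Our setting requires, in addition, that each computation have exactly one encoding. We obtain this by storing check values in levels of halving size, an idea borrowed from Spielman [19]. The functionals of Section 4.3 are, up to normalization, the designs of algebraic proof complexity [6], and Lemma 5 is a Boolean analogue of the flat extension theorem [7]. Signed combinations of assignments also appear in Dinur et al. [8]. The main new step is Lemma 6.

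### 4.2 Encoding the computations

Put $L=\lceil\log N\rceil+1$, $\kappa=L2^{L-1}$ and $J=8L^3$.

**Lemma 3.** There are an index set $I$ of size $\kappa2^{8L^2}$, a subspace $U\subseteq\mathbb R^I$, and a linear form $\theta$ that is a sum of coordinates, with the following properties.

1. $U$ is defined by $|I|^{O(1)}$ integer linear forms with coefficients of modulus at most $2^L$.
2. The set $Z=\{z\in U\cap\{0,1\}^I:\theta(z)=1\}$ consists of exactly one point $z(\xi)$ for each input $\xi$. Each point has $\kappa$ ones. The value of gate $g$ is $\nu_g(z(\xi))$, where $\nu_g$ is a sum of coordinates.
3. For each $P\subseteq I$ with $|P|\le2\kappa$, the vectors of $U$ supported on $P$ form a space of dimension at most $J$.

### 4.3 Sparse functionals

Call the following polynomials *relations*: the forms defining $U$, the polynomial $\theta-1$, and the polynomials $z_i^2-z_i$ for $i\in I$. Their common zero set is $Z$.

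**Definition 4 (Admissible functional).** A linear functional $\Lambda$ on real polynomials of degree at most $d$ is *admissible of degree $d$* if it vanishes on every multiple of a relation that has degree at most $d$. Its *weight* is

$$\operatorname{wt}(\Lambda)=\#\{(i_1,\dots,i_d)\in I^d:\Lambda(z_{i_1}\cdots z_{i_d})\ne0\}.$$

For $d\ge1$, its *children* are the functionals $\Lambda_i(q)=\Lambda(z_iq)$.

The children are admissible of degree $d-1$, and their weights add up to $\operatorname{wt}(\Lambda)$. A nonzero admissible functional has positive weight, because $\Lambda(\mu)=\Lambda(\mu\theta^{d-\deg\mu})$ for each monomial $\mu$. For $z\in Z$, the evaluation $\operatorname{ev}_z$ is admissible and has weight $\kappa^d$. We need one well-known fact about evaluations.

**Lemma 4.** Evaluations at $2^j$ or fewer distinct Boolean points are linearly independent on polynomials of degree at most $j$.

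The next lemma treats functionals with few nonzero children.

**Lemma 5.** Let $\Lambda$ be admissible of degree $d$.

1. If $d\ge J+2$ and at most $2\kappa$ children are nonzero, then $\Lambda$ is a linear combination of at most $2^J$ evaluations at points of $Z$.
2. For every $d$, if $\Lambda\ne0$ then $\operatorname{wt}(\Lambda)\ge\kappa^{d-J-1}$.

We now double the permitted weight repeatedly. Put $\gamma=\lceil\log|I|\rceil$.

**Lemma 6.** Let $j\ge0$, and let $\Lambda$ be admissible of degree $d\ge j(\gamma+1)+J+2$. If $\operatorname{wt}(\Lambda)<2^j\kappa^{d-J-1}$, then $\Lambda$ is a linear combination of at most $2^{J+j\gamma}$ evaluations at points of $Z$.

**Proof of Proposition 1.** Choose

$$j=\lceil\log K\rceil+(J+1)\lceil\log\kappa\rceil+1,\qquad d=j(\gamma+1)+J+2.$$

Set $M=|I|^d$, $\rho=\kappa^d$ and $e(\xi)=z(\xi)^{\otimes d}$. We have $K\le2^d$, $\gamma=O(L^2)$ and $j=O(\log K+L^4)$, which gives (8).

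Order $I$. A vector $v\in\mathbb R^{I^d}$ assigns a value to each monomial of degree $d$, namely its entry at the sorted index tuple. Extend this to a functional $\Lambda_v$ by the rule $\Lambda_v(\mu)=\Lambda_v(\mu\theta^{d-\deg\mu})$. Let the entries of $Hv$ be:

- the difference between each entry of $v$ and the entry at its sorted tuple;
- $\Lambda_v(q\mu)$, for each relation $q$ and monomial $\mu$ with $\deg(q\mu)\le d$;
- $\Lambda_v(q)$, for each product $q$ of at most $d$ forms $\nu_g$ belonging to output gates of $f$, with repetitions and the empty product allowed.

This integer matrix has bit length $M^{O(1)}$. Since $\Lambda_{e(\xi)}=\operatorname{ev}_{z(\xi)}$, property 1 holds. Property 2 holds with $\varphi_gv=\Lambda_v(\nu_g)$.

Suppose $Hv=0$ and $\|v\|_0\le K\rho$. Then $v$ is symmetric, $\Lambda_v$ is admissible, and

$$\operatorname{wt}(\Lambda_v)=\|v\|_0\le K\kappa^d<2^j\kappa^{d-J-1}.$$

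By Lemma 6, $v=\sum_\xi\alpha_\xi e(\xi)$ with at most $2^d$ nonzero coefficients. The third group of rows gives $\sum_\xi\alpha_\xi\,q(f(\xi))=0$ for every polynomial $q$ of degree at most $d$. By Lemma 4, the coefficients sum to zero on each fiber of $f$. This is property 3. ∎

### 4.4 From the matrix to the plants

**Theorem 2.** Consider a circuit of size $N\ge2$ and an integer $K\ge2$. There are $\rho$ and $M$ satisfying (8) for which the following instances exist and have size $M^{O(1)}$.

- **(a) Both attacks.** If the circuit is binding, there is an instance with $r=s=\rho$ whose plant is first-order, has feedthrough, and is $(K\rho,K\rho)$-sparse strongly observable. It also satisfies Theorem 1(b).
- **(b) Actuator attacks.** If $f$ is injective, there is an instance with $r=\rho$ and $s=0$ whose plant is $(K\rho,K\rho)$-sparse strongly observable. It has $B$ equal to the identity, $D=0$, and $A$ diagonal with distinct eigenvalues in $(0,1)$.
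- **(c) Sensor attacks.** If $f$ is injective, there is an instance with $r=0$ and $s=\rho$ whose plant has no inputs and is $(0,K\rho)$-sparse strongly observable.

A secure observer of size $Q$ yields an opener in case (a), and an inverter in cases (b) and (c), of size $(Q+M)^{O(1)}$.

**Remark 3.** Unlike Theorem 1, this result makes no claim about noise. Its only nonexplicit step is the choice of the matrices in Lemma 3, where a random choice succeeds with probability at least $1-N^{-3}$.

**Proof.** Apply Proposition 1 with $K+1$ in place of $K$. By property 1, a circuit of size $M^{O(1)}$ computes $He(\xi)$ from $f(\xi)$.

For (a), let $\varphi$ be the row of the gate computing $\beta$. By property 3 and the binding property, $\varphi v=0$ whenever $Hv=0$ and $\|v\|_0\le K\rho$. The checks $(Hv,\ \varphi v-x)$ therefore satisfy (2) with $R=K\rho$, and Lemma 2 applies. Under the attack associated with $e(\xi)$, the checks read $(He(\xi),0)$, the monitors read zero, and the state is $\beta(\xi)$. Feeding these readings to the observer gives an opener.

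In the other two cases $f$ is injective. By property 3, any $K\rho+1$ columns of $H$ are then linearly independent.

For (b), let $A$ have diagonal entries $\lambda_i=i/(M+1)$, for $1\le i\le M$, and let $C$ consist of $K\rho+1$ copies of $H$. Take a trajectory driven by a set $\Gamma$ of at most $K\rho$ inputs, with at most $K\rho$ nonzero outputs. One copy vanishes, so $Hx(t)=0$ for all $t$. Writing $H_i$ for the columns,

$$\sum_{i\notin\Gamma}\lambda_i^t\,x_i(0)H_i\in\operatorname{span}\{H_i:i\in\Gamma\}\qquad\text{for all }t.$$

The $\lambda_i$ are distinct, so each $x_i(0)H_i$ with $i\notin\Gamma$ lies in this span. Independence gives $x_i(0)=0$ outside $\Gamma$, and then $Hx(0)=0$ gives $x(0)=0$. This proves the observability claim.

The $(\rho,0)$-attack $w(t)=e(\xi)-Ae(\xi)$ holds the state at $e(\xi)$, and each copy reads $He(\xi)$. The observer thus recovers $e(\xi)$ from $f(\xi)$, and property 2 gives $\xi$.

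For (c), let $A$ be the identity and let the columns of $C$ be a rational basis of $\ker H$ of polynomial bit length. Every nonzero $Cx$ has more than $K\rho$ nonzero entries, which is the observability claim. Given $f(\xi)$, compute a solution $y$ of $Hy=He(\xi)$ with $M^{O(1)}$ bits. Then $y=Cx+e(\xi)$ for some $x$, so the constant output $y$ results from a $(0,\rho)$-attack. The observer returns $x$, which gives $e(\xi)=y-Cx$ and then $\xi$. If $\ker H=\{0\}$, this procedure inverts $f$ without an observer, and a constant scalar state with $K\rho+1$ identical sensors serves as the plant. ∎

Call an instance of size $N$ *$\varepsilon$-redundant* if its plant is $(Kr,Ks)$-sparse strongly observable for some integer $K\ge2^{(\log N)^{1-\varepsilon}}$. We can now answer Problem 2.

**Corollary 1.** Fix $\varepsilon\in(0,1)$. The following are equivalent:

1. All instances have secure observers of quasi-polynomial size.
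2. All $\varepsilon$-redundant instances have secure observers of quasi-polynomial size.
3. $\operatorname{Open}$ is quasi-polynomial.

The same equivalence holds for instances with $r=0$ when $\operatorname{Open}$ is replaced by $\operatorname{Inv}$.

**Proof.** Statement 1 implies statement 2. Assume statement 2, and fix an integer $\chi\ge4$ with $(\chi+4)(1-\varepsilon)<\chi$. Given a circuit of size $N$, apply Theorem 2(a), or Theorem 2(c) when $r=0$, with $\log K=\lceil\log N\rceil^\chi$. The instance has size $N'$ with $\log N'=O(\log^{\chi+4}N)$. It is therefore $\varepsilon$-redundant for large $N$, and its observer gives an opener or inverter of size quasi-polynomial in $N$.

For general instances, statement 3 implies statement 1 by (3). For $r=0$, consider pairs $(Y,x)$, where $Y$ is a batch of $n$ samples and $x$ has a fixed polynomial length that is sufficient for the true state. Map $(Y,x)$ to $(1,Y,0)$ if both strings are well formed and $x$ reproduces $Y$ on at least $p-s$ outputs. Otherwise map it to $(0,Y,x)$. At most one $x$ passes for each $Y$, so this is an injective circuit of polynomial size. Its inverter, applied to $(1,Y,0)$, gives a secure observer. ∎

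## 5 Examples

### 5.1 Plants whose observers factor integers

Let the input consist of two $k$-bit integers $q_1,q_2$ and an index $i$. If $q_1\le q_2$ are both prime and $1\le i\le k$, let $f=(1,q_1q_2,i)$ and let $\beta$ be the $i$th bit of $q_1$. Otherwise let all outputs be zero. Primality is decidable in polynomial time [1], so this circuit can be constructed in polynomial time. It is binding by unique factorization.

Theorem 1 gives one explicit plant for each $k$, and its sparse strong observability is unconditional. A secure observer of size $Q$ for this single plant yields a circuit of size $kQ+k^{O(1)}$ that factors every product of two $k$-bit primes.

For an injective version, map $(q_1,q_2)$ to $(1,q_1q_2)$ if $q_1\le q_2$ are both prime, and to $(0,q_1,q_2)$ otherwise. Suppose that factoring such products has no circuits of quasi-polynomial size. Theorem 2(b) and (c), with $K$ as in Corollary 1, then give $\varepsilon$-redundant instances with no observers of quasi-polynomial size, under actuator attacks alone and under sensor attacks alone.

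### 5.2 An attack that hides the state

Suppose there is a noninteractive, perfectly binding bit commitment, a primitive that goes back to Blum [5]. By this we mean polynomial-size circuits $f(b,\omega)$ with disjoint ranges for $b=0$ and $b=1$, whose two output distributions for random $\omega$ are indistinguishable by polynomial-size circuits. Apply Theorem 1 with $\beta(b,\omega)=b$.

Let $x(0)=b$ be a uniformly random bit known to the adversary. The adversary draws $\omega$, evaluates the circuit, and injects the constant signals of Lemma 2(3). Their entries lie in $\{0,\pm1\}$. Every measurement is then a constant or a bit of $f(b,\omega)$. One sample determines the state, even with small noise. Yet no polynomial-size circuit guesses the state from the measurements with a non-negligible advantage.

## 6 Conclusion

For a known rational plant, the worst-case cost of secure state estimation under sensor and actuator attacks is polynomially equivalent to that of separating disjoint NP/poly sets. Up to quasi-polynomial overhead, this remains true with almost polynomial excess redundancy, and the case of sensor attacks alone is equivalent to inverting injective circuits. We have not shown that the latter two equivalences hold with polynomial overhead, or that they extend to a redundancy factor polynomial in the size of the plant.

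## Appendix

**Proof of Lemma 1.** Let $V_0,V_1$ be verifier circuits for two disjoint NP/poly languages at a given length. Map $(y,b,\pi)$ to $f=(1,y)$ and $\beta=b$ if $V_b$ accepts $y$ with witness $\pi$. Otherwise return zeros. This circuit is binding, and its opener applied to $(1,y)$ separates the languages at that length.

Conversely, choose for each $N$ a binding circuit $(f_N,\beta_N)$ that attains $\operatorname{Open}(N)$, and pad $f_N$ with zeros to $N$ bits. The two languages $\bigcup_N\{f_N(\xi):\beta_N(\xi)=b\}$, for $b=0,1$, are disjoint and lie in NP/poly. A separator in P/poly gives openers of polynomial size. ∎

**Proof of Lemma 2.** Removing $R$ outputs leaves a full copy of $Hw+cx$, so (2) at time zero gives observability. The monitors form an identity block in $D$.

Under a $(\rho,\rho)$-attack, a majority vote among the copies recovers $Hw(0)+cx(0)$. Either attacked set gives a set $\Gamma$ of at most $2\rho$ inputs that contains the support of $w(0)$. For the attacked inputs this is immediate. For the attacked outputs, take the inputs whose monitor is attacked or has a nonzero reading. Now solve $Hv+cx=Hw(0)+cx(0)$ with $v$ supported on $\Gamma$. The vector $v-w(0)$ is also supported on $\Gamma$, so (2) gives $x=x(0)$.

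For the last claim, take $w(t)=e$, and let $a(t)$ equal $-e$ on the monitors and zero elsewhere. The state remains at $\varphi e$. ∎

**Proof of Lemma 3.** Add constant gates until there are $2^{L-1}$ gates. We use levels $j=0,\dots,L-1$, where level $j$ has $k_j=2^{L-1-j}$ blocks. A *symbol* is a list of $8L$ integers in $[0,2^L)$. Each block has one coordinate for each of the $2^{8L^2}$ symbols. Write $z^{(j)}$ for the vector of level $j$.

The set $I$ indexes $2^j$ copies of level $j$, for every $j$, so it contains $\kappa$ blocks. The subspace $U$ is defined by four groups of equations.

- The copies of each level are equal.
- All blocks have the same coordinate sum. We take $\theta$ to be the sum of the first block.
- At level $0$, the configurations of gate $g$ are identified with distinct symbols of block $g$, and the other coordinates of that block are zero. The consistency expressions (5), for a single side, vanish.
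- For $j<L-1$, we have $X_jz^{(j)}=G_jz^{(j+1)}$.

Here $X_j$ is a $0/1$ matrix, chosen below, with $4Lk_j=8Lk_{j+1}$ rows. We assign $8L$ of these rows to each block of level $j+1$. The column of $G_j$ for a given block and symbol contains the entries of the symbol in the rows of that block, and zeros elsewhere.

A point of $Z$ has exactly one $1$ in every block. Its level $0$ describes the computation on one input $\xi$, and each input gives one such vector. If level $j$ has one $1$ per block, the entries of $X_jz^{(j)}$ are integers between $0$ and $k_j<2^L$. Exactly one choice of symbols at level $j+1$ then satisfies the last group of equations. Let $\nu_g$ be the sum of the level-$0$ coordinates of block $g$ whose configuration gives $g$ the value $1$. This proves properties 1 and 2 for any choice of the $X_j$.

Put $J_0=8L^2+L$ and $\eta=2Lk_j$. We choose $X_j$ so that every submatrix with $\eta$ columns has nullity at most $J_0$. Take independent uniform entries. A subspace of dimension at most $\eta$ contains at most $2^\eta$ Boolean vectors, since some $\eta$ coordinates determine its elements. As $X_j$ has $2\eta$ rows, each column of a fixed submatrix lies in the span of its predecessors with conditional probability at most $2^{-\eta}$. The nullity of that submatrix thus exceeds $J_0$ with probability at most

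$$2^\eta\,2^{-\eta(J_0+1)}=2^{-\eta J_0}.$$

The matrix has at most $2^{J_0-1}$ columns. A union bound over the submatrices gives failure probability at most $2^{-\eta}\le2^{-4L}$. Over all levels it is at most $L2^{-4L}\le N^{-3}$.

Now fix $P$ with $|P|\le2\kappa$, and let $U_P$ be the space of vectors of $U$ supported on $P$. A coordinate of level $j$ can be nonzero on $U_P$ only if all its $2^j$ copies lie in $P$. There are at most $2\kappa/2^j=2Lk_j$ such coordinates. The last level therefore contributes at most $2L$ to the dimension.

If a vector of $U_P$ vanishes on all levels above $j<L-1$, its level-$j$ part lies in the kernel of a fixed submatrix of $X_j$ with at most $2Lk_j$ columns. That level contributes at most $J_0$. Hence $\dim U_P\le2L+(L-1)J_0\le8L^3$. ∎

**Proof of Lemma 4.** Take a nontrivial linear combination and consider the points with nonzero coefficients. While more than one remains, choose a coordinate on which they are not all equal and keep the smaller class. After at most $j$ steps, one point remains. The product of the corresponding factors $z_i$ or $1-z_i$ equals one at that point and zero at the others. The combination does not vanish on this product. ∎

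**Proof of Lemma 5.** For part 1, consider the vectors $(\Lambda(z_iq))_{i\in I}$ with $\deg q\le d-1$. They lie in $U$ and are supported on a common set of at most $2\kappa$ coordinates. By Lemma 3 and the equality of row and column rank, the children span a space of dimension at most $J$.

Choose a basis $(\Lambda_i)_{i\in E}$ of this space. For each $i\in I$ there is a linear form $\psi_i$ in the variables $z_E$ such that

$$\Lambda\big((z_i-\psi_i(z_E))\,q\big)=0\qquad\text{whenever }\deg q\le d-1,$$

and $\psi_i=z_i$ for $i\in E$. Replacing one factor at a time gives $\Lambda(q)=\Lambda(q\circ\psi)$ for $\deg q\le d$.

The Boolean relations reduce $q\circ\psi$ to a multilinear polynomial without increasing its degree. For $\tau\in\{0,1\}^E$, let $\pi_\tau$ be the multilinear indicator polynomial of $\tau$, which has degree $|E|\le J$. Multilinear interpolation gives

$$\Lambda(q)=\sum_\tau\alpha_\tau\,q(\psi(\tau)),\qquad\alpha_\tau=\Lambda(\pi_\tau).\tag{9}$$

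If $q$ is a relation, then $\deg(q\pi_\tau)\le J+2\le d$. Applying (9) to this product gives $0=\alpha_\tau q(\psi(\tau))$. So $\psi(\tau)\in Z$ whenever $\alpha_\tau\ne0$, which proves part 1.

Suppose in addition that $\Lambda\ne0$. Among the $\tau$ with $\alpha_\tau\ne0$, choose one whose support is maximal under inclusion. The monomial $\prod_{i:\tau_i=1}z_i$ has degree at most $J$ and vanishes at all other points that contribute to (9). Complete it to degree $d$ with any variables that equal one at $\psi(\tau)$. Each completion has value $\alpha_\tau$ under $\Lambda$, so $\operatorname{wt}(\Lambda)\ge\kappa^{d-J}$.

Part 2 follows by induction on $d$. For $d\le J+1$ it holds because the weight is positive. For larger $d$, either the bound just proved applies or more than $2\kappa$ children are nonzero. In the latter case each of them has weight at least $\kappa^{d-J-2}$. ∎

**Proof of Lemma 6.** Define $n_0=0$ and $n_j=|I|\,n_{j-1}+2^J$, so that $n_j\le2^{J+j\gamma}$. We show by induction on $j$ that $n_j$ evaluations suffice. For $j=0$, Lemma 5(2) gives $\Lambda=0$.

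Let $j\ge1$. Call $i$ *light* if $\operatorname{wt}(\Lambda_i)<2^{j-1}\kappa^{d-J-2}$. The weights of the children add up to $\operatorname{wt}(\Lambda)$, so fewer than $2\kappa$ indices are not light. For each light $i$, the induction hypothesis in degree $d-1$ gives

$$\Lambda_i=\sum_{z\in Z}\alpha_{i,z}\operatorname{ev}_z,$$

with at most $n_{j-1}$ nonzero coefficients.

For light $i,i'$ and $\deg q\le d-2$, we have

$$\Lambda_i(z_{i'}q)=\Lambda_{i'}(z_iq),\qquad\Lambda_i(z_iq)=\Lambda_i(q).$$

The second identity uses the relation $z_i^2-z_i$. Each identity involves at most $2n_{j-1}\le2^{d-2}$ points, so Lemma 4 allows us to compare coefficients. For every $z\in Z$,

$$\alpha_{i,z}z_{i'}=\alpha_{i',z}z_i,\qquad\alpha_{i,z}z_i=\alpha_{i,z}.\tag{10}$$

By the first equation, $\alpha_{i,z}$ has the same value for all light $i$ with $z_i=1$. Call this value $\alpha_z$, and put $\alpha_z=0$ if there is no such $i$. By the second equation, $\alpha_{i,z}=\alpha_zz_i$ for every light $i$. At most $|I|\,n_{j-1}$ of the $\alpha_z$ are nonzero.

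The functional $\Lambda-\sum_z\alpha_z\operatorname{ev}_z$ is admissible of degree $d$, and its children at all light indices vanish. By Lemma 5(1), it is a combination of at most $2^J$ evaluations at points of $Z$. Hence $\Lambda$ is a combination of at most $n_j$ such evaluations. ∎
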